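\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Def}[Th]{Definition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textsc{The Exact Uniqueness Threshold in the Game of Marginal Utilities with Player-Specific Returns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of marginal utilities, $m$ players split fixed resources $r^j$ among $n$ projects that carry baseline loads $b_i$. The equilibrium is known to be unique when all players value the projects alike. We allow arbitrary player-specific returns,
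\[
F^j(x)=\sum_{i}\frac{a_i^jx_i^j}{b_i+\sum_{\ell}x_i^\ell},
\]
and prove that the equilibrium is unique whenever $r^j\le5b_i$ for all $i,j$. The constant $5$ is best possible. More generally, for convex dilution functions with nondecreasing elasticity at most $\alpha\le1$, the exact threshold is $(4\alpha-3)r^j\le5b_i$. For power functions it is also a computational threshold: the equilibrium can be computed in polynomial time below it, and finding a constant-accuracy equilibrium is PPAD-complete above it. Without baselines, we obtain a sharp theorem on multimarket Cournot competition. If demands are convex, obey Marshall's second law, and have price elasticity at least $4/3$, then the equilibrium is unique for all capacities, convex costs, and firm-specific ad valorem tariffs. This fails for every smaller constant. The proofs rest on a monotonicity inequality for the logarithms of the marginal rates, which in the original game holds in the $\ell_{5/3}$ norm.
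\end{abstract}

\section{Introduction and Motivation}

When several investors share the returns of the same projects but disagree about what each project is worth, does their competition still have a single outcome? Suppose that player $j$ divides a resource $r^j$ into investments $x_i^j\ge0$ and receives
\begin{equation}\label{eq_intro}
F^j(x)=\sum_{i=1}^n\frac{a_i^jx_i^j}{L_i},\qquad L_i=b_i+\sum_{\ell=1}^mx_i^\ell ,
\end{equation}
where $b_i>0$ is the baseline load of project $i$. For common returns $a_i^j=a_i$, this is the game of marginal utilities of Sonin, Gaitsgori, and Malinovsky~\cite{SGM}, who proved that the equilibrium is unique, described its supports, and gave algorithms for it. They single out player-specific parameters as the most important extension of their model and point out that uniqueness is then no longer automatic. They also ask how much of the theory depends on the rational form of the payoff.

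Some restriction is needed. With zero baselines, Feldman, Lai, and Zhang~\cite{FLZ} found three equilibria in a game with two players and two projects. When the baselines dwarf the resources, on the other hand, no single player has much influence on a load, and one expects uniqueness. This paper locates the boundary between the two regimes.

\paragraph{Main results.}
The game \eqref{eq_intro} has a unique equilibrium whenever
\[
r^j\le 5b_i\qquad\text{for all }i,j,
\]
whatever the returns and the numbers of players and projects. The statement is false for every constant larger than $5$. The condition is a weak one: it permits a single player to supply five sixths of a project's load, and it places no bound on the total resource.

The result is not tied to the rational payoff. We replace $1/L_i$ by any decreasing convex function $p_i(L_i)$ whose elasticity is nondecreasing and at most $\alpha\le1$, and show that the exact condition is
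\begin{equation}\label{eq_intro_threshold}
(4\alpha-3)\,r^j\le5b_i .
\end{equation}
For $\alpha\le3/4$ this is no restriction at all. Reading $p_i$ as an inverse demand function, we find that $4/3$ is the critical price elasticity for uniqueness in multimarket Cournot competition with firm-specific tariffs. For $p_i(L)=L^{-\alpha}$, the boundary \eqref{eq_intro_threshold} also separates polynomial-time computation from PPAD-completeness. Finally, if the baselines in \eqref{eq_intro} are player-specific too, the sharp constant for uniqueness drops from $5$ to $3$.

The uniqueness proof in \cite{SGM} verifies Rosen's diagonal strict concavity~\cite{Rosen} project by project. With player-specific returns, that verification fails however large the baselines are (Section~\ref{sec_examples}). We work instead with the vector $\gamma$ of logarithms of the players' marginal rates, on which the returns act only by translation. Let $x_i^j(\gamma)$ be the investments that project $i$ attracts at these rates. For the game \eqref{eq_intro} with $r^j\le 5b_i$, we prove that
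\begin{equation}\label{eq_intro_accretive}
\sum_{j}\sgn(v^j)\,|v^j|^{2/3}\bigl(x_i^j(\gamma+v)-x_i^j(\gamma)\bigr)\le0
\qquad\text{for all }\gamma,v\in\R^m .
\end{equation}
This is monotonicity in the norm of $\ell_{5/3}$. No other exponent makes the argument reach the constant $5$.

\paragraph{The role of the baseline and related literature.}
The game \eqref{eq_intro} is the Chinese auction with auctioneer tickets of Br\^anzei, Forero, Larson, and Miltersen~\cite{BFLM}. They showed that any positive tickets guarantee existence. Our theorem says how large the tickets must be to guarantee uniqueness: one fifth of the largest budget. For zero baselines, Kim, Kim, and Kim~\cite{KKK} describe the equilibria of two-player games, and Deng et al.~\cite{Deng} give an approximation scheme for contests with two participants each. Ghosh~\cite{Ghosh} proves convergence of best-response dynamics in lottery Blotto games under assumptions such as similar values or small budgets. Bichler and Ghosh~\cite{BG} prove PPAD-hardness for discrete Blotto games with player-specific values. To our knowledge, the thresholds obtained here have not appeared before.

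For multimarket Cournot games with \emph{concave} inverse demands and convex costs of total output, uniqueness is proved by Bimpikis, Ehsani, and \.Ilk{\i}l{\i}\c{c}~\cite{BEI}; see also Orda, Rom, and Shimkin~\cite{ORS} for the routing analogue. Hajiaghayi and Mahdavi~\cite{HM} give a polynomial-time algorithm for concave polynomial demands, even firm-specific ones. Our results concern convex demands, for which uniqueness can fail.

Several of our tools are borrowed. The reduction of one project to a scalar equation is the share-function method; see Cornes and Hartley~\cite{CH}. Marginal rates serve as coordinates in \cite{HM,ORS,SGM}. Inequalities of the type \eqref{eq_intro_accretive} define accretive operators~\cite{Kato}, and our algorithm is a proximal point method~\cite{Rock}. The layered amplifier of Section~\ref{sec_hard}, with one large and several small investors per project and geometric weights on the layers, has the architecture of the relay chains in \cite{HM}. There the markets are linked by specially designed quadratic costs, and hardness begins where Euclidean monotonicity ends. Here the only link between projects is the resource constraint.

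Section~\ref{sec_model} states the main theorem. Sections~\ref{sec_unique} and~\ref{sec_mult} prove uniqueness and its sharpness. Section~\ref{sec_alg} gives the algorithm, and Section~\ref{sec_hard} the hardness result. Section~\ref{sec_examples} contains examples, and Section~\ref{sec_ext} treats player-specific baselines and lists open problems.

\section{Model and Main Result}\label{sec_model}

As in \cite{SGM}, subscripts $i=1,\dots,n$ refer to projects and superscripts $j=1,\dots,m$ to players. Project $i$ has a baseline $b_i>0$ and a \emph{dilution function} $p_i$. Player $j$ has a resource $r^j>0$, a nonempty set $E^j$ of available projects, and returns $a_i^j>0$ for $i\in E^j$. Throughout, pairs $(i,j)$ range over $i\in E^j$. The strategy sets are
\[
X^j:=\Bigl\{x^j\in\R_+^{E^j}:\sum_ix_i^j=r^j\Bigr\},\qquad X:=X^1\times\dots\times X^m,
\]
and the loads and payoffs are
\[
L_i:=b_i+\sum_jx_i^j,\qquad F^j(x):=\sum_ia_i^jx_i^j\,p_i(L_i).
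\]
We write $R:=\sum_jr^j$. A profile $x\in X$ is an \emph{$\eps$-equilibrium} if $F^j(y^j,x^{-j})\le(1+\eps)F^j(x)$ for all $j$ and all $y^j\in X^j$. The case $\eps=0$ is a Nash equilibrium.

\begin{Def}\label{def_class}
For $\alpha,\omega\in(0,1]$, the class $\M(\alpha,\omega)$ consists of the games with the following two properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item On $[b_i,b_i+R]$, the function $p_i$ is positive, $C^2$, and convex, with $p_i'<0$. Its elasticity $\alpha_i(L):=-Lp_i'(L)/p_i(L)$ is nondecreasing and at most $\alpha$.
\item $r^j/(r^j+b_i)\le\omega$ whenever $i\in E^j$.
\end{enumerate}
A game in $\M(\alpha,\omega)$ is a \emph{power game} if $p_i(L)=L^{-\alpha}$ for every $i$.
\end{Def}

Thus $\omega$ bounds the share of a load that one player can supply. Put
\[
W_i(L):=\frac{L}{\alpha_i(L)},\qquad
\theta_i(L):=\alpha_i(L)W_i'(L)=1-\frac{L\alpha_i'(L)}{\alpha_i(L)} .
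\]
Differentiation gives $-Lp_i''/p_i'=\alpha_i+\theta_i$. Since $\alpha_i'\ge0$ and $p_i''\ge0$, we have
\begin{equation}\label{eq_theta}
-1\le-\alpha_i\le\theta_i\le1 .
\end{equation}
In particular $2p_i'+x_i^jp_i''\le0$, so each payoff is concave in the player's own strategy, and an equilibrium exists by \cite[Theorem~1]{Rosen}. The marginal utilities are
\begin{equation}\label{eq_marginal}
c_i^j(x)=a_i^jp_i(L_i)\Bigl(1-\frac{x_i^j}{W_i(L_i)}\Bigr)>0 .
\end{equation}
By concavity, $x\in X$ is an equilibrium if and only if there are \emph{marginal rates} $c^j>0$ such that
\begin{equation}\label{eq_kkt}
c_i^j(x)\le c^j,\qquad\text{with equality if }x_i^j>0 .
\end{equation}

In computational statements, $\alpha$ is rational, and the numbers $a_i^j,b_i,r^j$ are rationals given in binary.

\begin{Th}\label{thm_main}
Fix $\alpha,\omega\in(0,1]$, and let
\[
\omega_\alpha:=\frac5{4\alpha+2}.
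\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Uniqueness.)} If $\omega\le\omega_\alpha$, every game in $\M(\alpha,\omega)$ has exactly one Nash equilibrium.
\item \textup{(Multiplicity.)} If $\omega>\omega_\alpha$, some power game in $\M(\alpha,\omega)$ has at least two Nash equilibria. It can be chosen with equal resources, equal baselines, and all projects available to all players.
\item \textup{(Computation.)} If $\omega<\omega_\alpha$, the equilibrium of a power game in $\M(\alpha,\omega)$ can be computed to within distance $\eps$ in time polynomial in the input length and $\log(1/\eps)$. If $\omega=\omega_\alpha$, an $\eps$-equilibrium can be computed in time polynomial in the input length and $1/\eps$.
\item \textup{(Hardness.)} If $\omega>\omega_\alpha$, there is a constant $\eps>0$ for which finding an $\eps$-equilibrium of a power game in $\M(\alpha,\omega)$ is PPAD-complete.
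\end{enumerate}
\end{Th}

The inequality $r^j/(r^j+b_i)\le\omega_\alpha$ is the same as \eqref{eq_intro_threshold}. The four parts are proved in Propositions~\ref{prop_unique}, \ref{prop_mult}, \ref{prop_alg}, and~\ref{prop_hard}, in this order.

The proofs of (i) and (ii) also apply to markets without baselines. In a \emph{multimarket Cournot game}, firm $j$ chooses $x^j\in\R_+^{E^j}$ with $\sum_ix_i^j\le r^j$ and earns
\[
\sum_ia_i^jx_i^j\,p_i\Bigl(\sum_\ell x_i^\ell\Bigr)-K^j\Bigl(\sum_ix_i^j\Bigr),
\]
where the cost $K^j$ is convex and $C^1$ on $[0,r^j]$. Here $a_i^j$ is the fraction of the price that the firm keeps after tariffs or taxes, and $1/\alpha_i$ is the price elasticity of demand. The requirement that this elasticity not increase with quantity is known as Marshall's second law.

\begin{Cor}[The critical elasticity is $4/3$]\label{cor_cournot}
Suppose that on $(0,R]$ each $p_i$ is positive, $C^2$, and convex, with $p_i'<0$, and that its price elasticity is nonincreasing and at least $4/3$. Then the multimarket Cournot game has exactly one Nash equilibrium. For every constant elasticity in $(1,4/3)$, there is a multimarket Cournot game with zero costs and at least two equilibria.
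\end{Cor}

The changes needed for the corollary are given in Appendix~\ref{app_cournot}.

\section{Uniqueness up to the Threshold}\label{sec_unique}

We first express the investments in each project as functions of the marginal rates. We then prove an algebraic inequality for their derivatives, and integrate it between two equilibria.

Fix \emph{caps} $\bar r^j\ge r^j$, and put $\bar R:=\sum_j\bar r^j$. For uniqueness we take $\bar r^j=r^j$. Slightly larger caps are used in Section~\ref{sec_alg} for power games, where Definition~\ref{def_class}(a) holds on all of $(0,\infty)$. For $\gamma\in\R^m$, consider the equation
\begin{equation}\label{eq_share}
\frac{b_i}{L}+\sum_j\min\Bigl\{\frac{\bar r^j}{L},\ \frac1{\alpha_i(L)}\Bigl(1-\frac{e^{\gamma^j}}{a_i^jp_i(L)}\Bigr)_+\Bigr\}=1 .
\end{equation}

\begin{Lem}[Investments at given rates]\label{lem_demand}
Equation \eqref{eq_share} has a unique solution $L_i=L_i(\gamma)$ in $[b_i,b_i+\bar R]$, and
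\begin{equation}\label{eq_lip}
\bigl|\log p_i(L_i(\gamma))-\log p_i(L_i(\tilde\gamma))\bigr|\le\|\gamma-\tilde\gamma\|_\infty .
\end{equation}
The functions
\begin{equation}\label{eq_demand}
x_i^j(\gamma):=\min\Bigl\{\bar r^j,\ W_i(L_i)\Bigl(1-\frac{e^{\gamma^j}}{a_i^jp_i(L_i)}\Bigr)_+\Bigr\}
\end{equation}
are locally Lipschitz and satisfy $b_i+\sum_jx_i^j(\gamma)=L_i(\gamma)$. An equilibrium with marginal rates $c^j=e^{\gamma^j}$ equals $x(\gamma)$.
\end{Lem}

\begin{proof}
Each term on the left of \eqref{eq_share} is continuous and nonincreasing in $L$, and strictly decreasing while positive. The sum is at least $1$ at $L=b_i$ and at most $1$ at $L=b_i+\bar R$. This gives existence and uniqueness.

Write $L=L_i(\gamma)$ and $\tilde L=L_i(\tilde\gamma)$, and suppose that $\log p_i(L)-\log p_i(\tilde L)>\|\gamma-\tilde\gamma\|_\infty$. Then $\tilde L>L$, and $e^{\tilde\gamma^j}/p_i(\tilde L)>e^{\gamma^j}/p_i(L)$ for every $j$. Each positive term of \eqref{eq_share} at $(\tilde L,\tilde\gamma)$ is therefore strictly smaller than the same term at $(L,\gamma)$. This is impossible, since both sums equal $1$. By symmetry, \eqref{eq_lip} follows. As $p_i'<0$, the functions $L_i(\gamma)$ and $x_i^j(\gamma)$ are locally Lipschitz. Multiplying \eqref{eq_share} by $L$ gives the formula for the load.

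Finally, \eqref{eq_marginal} and \eqref{eq_kkt} show that an equilibrium investment equals the second entry of the minimum in \eqref{eq_demand}, evaluated at the equilibrium load. It is also at most $\bar r^j$. Hence the equilibrium load solves \eqref{eq_share}.
\end{proof}

Now move along a segment $\gamma+tv$, $0\le t\le1$, and let a dot denote $d/dt$. For almost every $t$, all investments are differentiable. Fix such a $t\in(0,1)$ and a project $i$. Call player $j$ \emph{free} if $0<x_i^j<\bar r^j$. The investment of any other player is at an extremum, so its derivative vanishes. For the free players put
\[
\sigma^j:=\frac{x_i^j}{L_i},\qquad
\rho^j:=\frac{e^{\gamma^j+tv^j}}{a_i^jp_i}=1-\alpha_i\sigma^j,\qquad
f^j:=-\frac{\dot x_i^j}{W_i},\qquad\text{and let}\qquad
z:=-\frac{\dot L_i}{W_i}=\frac{d}{dt}\log p_i .
\]
We have $x_i^j=W_i(1-\rho^j)$ and $\dot\rho^j=\rho^j(v^j-z)$. Differentiating the first identity, and using $\dot L_i=\sum_j\dot x_i^j$, we obtain
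\begin{equation}\label{eq_linear}
f^j=\theta\sigma^jz+\rho^j(v^j-z),\qquad \sum_jf^j=z,
\end{equation}
where $\theta=\theta_i(L_i)$. The returns do not appear in this system.

Define
\[
q:=\min\{1,\,2\omega_\alpha-1\}\in[2/3,1],\qquad \phi(v):=\sgn(v)|v|^q .
\]

\begin{Lem}[The basic inequality]\label{lem_basic}
Let $\sigma^j>0$ be finitely many numbers with $\beta:=1-\sum_j\sigma^j\ge0$ and $\sigma_*:=\max_j\sigma^j\le\omega_\alpha$. Suppose that $|\theta|\le1$, that $\rho^j\ge1-\alpha\sigma^j$, and that \eqref{eq_linear} holds. Then $\rho^j\ge q/4$, and
\begin{equation}\label{eq_basic}
Q:=\sum_j\phi(v^j)f^j\ \ge\ \Bigl(\beta+\sigma_*-\frac{\sigma_*}{\omega_\alpha}\Bigr)|z|^{1+q}.
\end{equation}
\end{Lem}

\begin{proof}
If $\alpha\le3/4$, then $q=1$ and $\rho^j\ge1-\alpha\ge1/4$. If $\alpha>3/4$, then
\begin{equation}\label{eq_identities}
\omega_\alpha=\frac{1+q}2<1,\qquad 1-\alpha\omega_\alpha=\frac{2-\alpha}{4\alpha+2}=\frac q4 .
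\end{equation}
In both cases $\rho^j\ge q/4$.

If $z=0$, then $Q=\sum_j\rho^j|v^j|^{1+q}\ge0$. Otherwise we divide $v$, $f$, and $z$ by $z$, which divides $Q$ by $|z|^{1+q}$. So assume $z=1$. Since $\sum_jf^j=1$,
\[
Q=1-\sum_jh^j,\qquad h^j:=\bigl(1-\phi(v^j)\bigr)f^j .
\]
Dropping the index $j$, we claim that
\begin{equation}\label{eq_claim}
h\le\sigma/\omega_\alpha\quad\text{always},\qquad\qquad h\le\sigma\quad\text{if }\sigma\le1/2 .
\end{equation}
All shares except a largest one are at most $1/2$. The claim therefore gives $\sum_jh^j\le\sigma_*/\omega_\alpha+(1-\beta-\sigma_*)$, which is \eqref{eq_basic}.

Suppose first that $\alpha\le3/4$. Maximizing a quadratic in $1-v$ gives
\begin{equation}\label{eq_quadratic}
h=(1-v)\bigl(\theta\sigma-\rho(1-v)\bigr)\le\frac{\sigma^2}{4\rho}\le\frac{\sigma}{4(1-\alpha)} .
\end{equation}
The concave function $4(1-\alpha)(4\alpha+2)$ equals $8$ at $\alpha=0$ and $5$ at $\alpha=3/4$. Hence $4(1-\alpha)\ge\omega_\alpha\ge1$, and \eqref{eq_claim} follows.

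Now let $\alpha>3/4$. We use the tangent bound $w^q\le1+q(w-1)$ for $w\ge0$, and distinguish three cases.

If $v\ge1$, then either $f\ge0$ and $h\le0$, or
\[
h\le q(v-1)\bigl(\sigma-\rho(v-1)\bigr)\le\frac{q\sigma^2}{4\rho}\le\sigma .
\]
If $0\le v\le1$, then $0\le1-\phi(v)\le1$ and $f\le\sigma$, so again $h\le\sigma$. Since $\omega_\alpha<1$, this proves \eqref{eq_claim} for $v\ge0$.

If $v=-w<0$, then $h=(1+w^q)f$, and
\[
f\le g(\sigma):=\sigma-(1-\alpha\sigma)(1+w).
\]
For $\sigma\le1/2$ we have $g(\sigma)\le0$, so $h\le0$. In general, $g$ is affine with $g(0)<0$, so $g(\sigma)\le(\sigma/\omega_\alpha)\,g(\omega_\alpha)$. By \eqref{eq_identities}, $g(\omega_\alpha)=\frac14(2-q(w-1))$. If this number is negative, then $h\le0$. Otherwise
\[
h\le\frac{\sigma}{\omega_\alpha}\cdot\frac{\bigl(2+q(w-1)\bigr)\bigl(2-q(w-1)\bigr)}4\le\frac\sigma{\omega_\alpha}. \qedhere
\]
\end{proof}

To apply the lemma, suppose that for some $\bar\delta\in[0,1)$ the caps satisfy
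\begin{equation}\label{eq_caps}
\frac{\bar r^j}{\bar r^j+b_i}\le(1-\bar\delta)\,\omega_\alpha\qquad\text{whenever } i\in E^j.
\end{equation}
Consider a project with at least one free player, and let $j$ have the largest share among the free players. Since $\beta L_i\ge b_i>0$ and $x_i^j<\bar r^j$,
\[
\sigma_*\le\frac{\sigma_*}{\sigma_*+\beta}\le\frac{x_i^j}{x_i^j+b_i}<(1-\bar\delta)\,\omega_\alpha .
\]
Together with \eqref{eq_theta}, this verifies the hypotheses of Lemma~\ref{lem_basic}. Moreover $\beta+\sigma_*\ge1/m$, so
\begin{equation}\label{eq_coefficient}
\beta+\sigma_*-\frac{\sigma_*}{\omega_\alpha}>\bar\delta(\beta+\sigma_*)\ge\frac{\bar\delta}m .
\end{equation}
Write $Q_i$ for the value of $Q$ at project $i$, with $Q_i=0$ if nobody is free. Define the \emph{unspent resources}
\[
T^j(\gamma):=r^j-\sum_ix_i^j(\gamma).
\]
Integration along the segment gives
\begin{equation}\label{eq_integrated}
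\sum_j\phi(v^j)\bigl(T^j(\gamma+v)-T^j(\gamma)\bigr)=\int_0^1\sum_iW_iQ_i\,dt,\qquad Q_i\ge0 .
\end{equation}

\begin{Prop}[Uniqueness]\label{prop_unique}
If $\omega\le\omega_\alpha$, every game in $\M(\alpha,\omega)$ has exactly one equilibrium.
\end{Prop}

\begin{proof}
Take $\bar r^j=r^j$ and $\bar\delta=0$. By Lemma~\ref{lem_demand}, any two equilibria have the form $x(\gamma)$ and $x(\gamma+v)$, with $T(\gamma)=T(\gamma+v)=0$. By \eqref{eq_integrated}, $Q_i=0$ for every $i$ and almost every $t$. At a project with free players, \eqref{eq_basic} and the strict inequality in \eqref{eq_coefficient} force $z=0$. Then $0=Q_i=\sum_j\rho^j|v^j|^{1+q}$, so $v^j=0$ and $f^j=0$ for every free player. Thus $\dot x=0$ almost everywhere, and $x(\gamma+v)=x(\gamma)$.
\end{proof}

\section{Multiplicity beyond the Threshold}\label{sec_mult}

The proof of Lemma~\ref{lem_basic} is tight when one player holds the share $\omega_\alpha$ and has $v=-z$, while many small players have $v\approx z$. The next construction arranges this in every project at once. It can be viewed as a many-player version of the opposite-weight game of \cite{FLZ}.

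In a power game, $c_i^j=a_i^jL_i^{-\alpha}(1-\alpha x_i^j/L_i)$. Along any smooth variation of the investments and baselines,
\begin{equation}\label{eq_variation}
\dot c_i^j=-\alpha a_i^jL_i^{-\alpha-1}\Bigl[\Bigl(1-(1+\alpha)\frac{x_i^j}{L_i}\Bigr)\dot L_i+\dot x_i^j\Bigr].
\end{equation}
We also note that, for $0<s<1$,
\begin{equation}\label{eq_super}
s>\omega_\alpha\quad\Longleftrightarrow\quad\frac{2s-1}{1-\alpha s}>4 .
\end{equation}

\begin{Prop}[Two teams]\label{prop_mult}
If $\omega_\alpha<s<1$, there is a power game with all resources equal to $s$, all baselines equal to $1-s$, and all projects available to all players, that has at least two equilibria.
\end{Prop}

\begin{proof}
Take two teams of $k$ players. Each player has a \emph{home} project of her own, with return $1$. She has return $a$ on each of the $k$ home projects of the other team, which we call her \emph{away} projects. For the moment, no other project is available to her.

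Suppose that each member of one team spreads an amount $y$ evenly over her away projects and keeps $s-y$ at home, and that the other team does the same with an amount $y'$. A member of the first team faces the load $1-y+y'$ at home and $1+y-y'$ away. Write the logarithm of the ratio of her away and home marginal utilities as $\log a+g(y,y')$. The function $g$ is smooth near the origin and does not depend on $a$.

Differentiate at the origin in the direction $(1,-1)$. We have $(x,\dot x,\dot L)=(0,1/k,2)$ away and $(x,\dot x,\dot L)=(s,-1,-2)$ at home. By \eqref{eq_variation},
\[
\frac1\alpha(\partial_1g-\partial_2g)(0,0)=-\Bigl(2+\frac1k\Bigr)-\Bigl(2-\frac{2s-1}{1-\alpha s}\Bigr)=\frac{2s-1}{1-\alpha s}-4-\frac1k .
\]
By \eqref{eq_super}, this is positive for large $k$. Hence $g(y,0)>g(0,y)$ for some small $y>0$.

Set $a:=e^{-g(y,0)}$. At the profile $(y,0)$, members of the first team have equal marginal utilities on all their projects. Members of the second team invest only at home, where their marginal utility is strictly largest. By \eqref{eq_kkt}, this profile is an equilibrium, and by symmetry so is $(0,y)$. Both remain equilibria when all other projects are made available with sufficiently small positive returns.
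\end{proof}

Choosing $s\in(\omega_\alpha,\omega)$ proves part (ii) of Theorem~\ref{thm_main}.

\section{The Algorithm}\label{sec_alg}

We look for a zero of $T$. For $q<1$, inequality \eqref{eq_integrated} does not by itself provide a hyperplane separating a trial point from the solution. We therefore combine two geometries. A proximal step is a strongly monotone equation in the Euclidean sense, so the ellipsoid method can solve it. The sequence of proximal steps contracts in the norm
\[
\|v\|_*:=\Bigl(\sum_jr^j|v^j|^{1+q}\Bigr)^{1/(1+q)} .
\]

Consider a power game with $\omega\le(1-\delta)\omega_\alpha$, where $\delta\in(0,1)$ is rational. Use the caps $\bar r^j:=(1+\delta/2)r^j$. Then \eqref{eq_caps} holds with $\bar\delta=\delta/2$. Let $x^\ast$ be the equilibrium and $\gamma^\ast$ the vector of logarithms of its marginal rates, so that $x(\gamma^\ast)=x^\ast$ and $T(\gamma^\ast)=0$.

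\begin{Lem}[Two estimates]\label{lem_estimates}
For all $\gamma,v\in\R^m$,
\begin{equation}\label{eq_hypo}
v\cdot\bigl(T(\gamma+v)-T(\gamma)\bigr)\ge-\frac n\alpha\sum_jr^j(v^j)^2 .
\end{equation}
If $V\ge1$ and $\|v\|_\infty\le V$, then
\begin{equation}\label{eq_strong}
\sum_j\phi(v^j)\,T^j(\gamma^\ast+v)\ge\lambda\|v\|_*^{1+q},\qquad\lambda:=\frac{\delta^2}{2000\,m^3V}.
\end{equation}
\end{Lem}

\begin{proof}
In a power game $\theta=1$ and $W_i=L_i/\alpha$. By Lemma~\ref{lem_basic}, $1/6\le\rho^j\le1$. At one project, \eqref{eq_linear} and $\sum_j\sigma^j\le1$ give
\[
\sum_jv^jf^j=z^2+\sum_j(v^j-z)f^j\ge\sum_j\sigma^j\Bigl(zv^j+\frac{(v^j-z)^2}6\Bigr)\ge-\frac12\sum_j\sigma^j(v^j)^2 ,
\]
where the sums run over the free players. The last step uses $6zv+(v-z)^2=(z+2v)^2-3v^2$. Multiply by $W_i$, use $x_i^j\le2r^j$, sum over the projects, and integrate. This proves \eqref{eq_hypo}.

For \eqref{eq_strong}, write $f^j=\rho^jv^j+(\sigma^j-\rho^j)z$, where $|\sigma^j-\rho^j|\le1$. Separating the cases $|v^j|\ge12|z|$ and $|v^j|<12|z|$, we get
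\[
\phi(v^j)f^j\ge\tfrac16|v^j|^{1+q}-|v^j|^q|z|\ge\tfrac1{12}|v^j|^{1+q}-12|z|^{1+q}.
\]
By \eqref{eq_basic} and \eqref{eq_coefficient}, $|z|^{1+q}\le2mQ_i/\delta$. Summing the last display over the free players therefore shows that each of them has $|v^j|^{1+q}\le300\,m^2Q_i/\delta$. Since $x_i^j\le W_i$ and $|f^j|\le|v^j|+|z|$, every free player satisfies
\begin{equation}\label{eq_local}
x_i^j|v^j|^{1+q}+|v^j|^q|\dot x_i^j|\le W_i\bigl(3|v^j|^{1+q}+|z|^{1+q}\bigr)\le\frac{1000\,m^2}\delta W_iQ_i .
\end{equation}

Fix $j$. Sum the left side of \eqref{eq_local} over the projects where $j$ is free, and integrate along $\gamma^\ast+tv$. We claim that the result is at least $\delta r^j|v^j|^{1+q}/(2V)$. If $\int_0^1\sum_i|\dot x_i^j|\,dt\ge\delta r^j/2$, the second term gives this bound. Otherwise player $j$ never reaches a cap and her total investment stays above $r^j/2$, so the first term gives it. Summing over $j$ and using \eqref{eq_integrated} proves \eqref{eq_strong}.
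\end{proof}

\begin{Prop}[Polynomial-time computation]\label{prop_alg}
If $\omega\le(1-\delta)\omega_\alpha$, a profile within distance $\eps$ of the equilibrium of a power game in $\M(\alpha,\omega)$ can be computed in time polynomial in the input length (including $\alpha$ and $\delta$), $1/\alpha$, $1/\delta$, and $\log(1/\eps)$. If $\omega=\omega_\alpha$, an $\eps$-equilibrium can be computed in time polynomial in the input length and $1/\eps$.
\end{Prop}

\begin{proof}
Each equilibrium rate has the form $a_i^jL_i^{-\alpha}\rho$ with $1/6\le\rho\le1$ and $b_i\le L_i\le b_i+R$. We can therefore compute a polynomially bounded integer $\Gamma$ with $\|\gamma^\ast\|_\infty\le\Gamma$. Put $\kappa:=2n/\alpha$ and $V:=2\Gamma+1$. Given $\gamma\in[-\Gamma,\Gamma]^m$, define
\[
U^j(u):=\kappa r^j(u^j-\gamma^j)+T^j(u),\qquad u\in\R^m.
\]
By \eqref{eq_hypo}, $U$ is strongly monotone with modulus $\min_jr^j$. By \eqref{eq_lip}, $|z|\le\|v\|_\infty$, so $|\dot x_i^j|\le2W_i\|v\|_\infty$. Hence $x(\cdot)$ and $U$ are globally Lipschitz, with constants of polynomial bit length. It follows that $U$ has a unique zero $\gamma_+$. Since $|T^j|\le\kappa r^j$, we have $\|\gamma_+-\gamma\|_\infty\le1$. Appendix~\ref{app_ellipsoid} shows how to compute $\gamma_+$ to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.

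Let $v=\gamma-\gamma^\ast$ and $v_+=\gamma_+-\gamma^\ast$, so that $\|v_+\|_\infty\le V$. Multiply $U^j(\gamma_+)=0$ by $\phi(v_+^j)$ and sum over $j$. By \eqref{eq_strong} and H\"older's inequality,
\[
(\kappa+\lambda)\|v_+\|_*^{1+q}\le\kappa\sum_jr^j\phi(v_+^j)v^j\le\kappa\|v_+\|_*^q\|v\|_* .
\]
Thus one step multiplies the distance to $\gamma^\ast$ by at most $\kappa/(\kappa+\lambda)$.

The algorithm starts at $\gamma=0$. It repeatedly computes $\gamma_+$ to accuracy $\zeta$ in $\|\cdot\|_*$ and truncates each coordinate to $[-\Gamma,\Gamma]$. Truncation does not increase the distance to $\gamma^\ast$. After $k$ steps this distance is at most
\[
\Bigl(\frac\kappa{\kappa+\lambda}\Bigr)^k\|\gamma^\ast\|_*+\Bigl(1+\frac\kappa\lambda\Bigr)\zeta .
\]
The ratio $\kappa/\lambda$ is polynomially bounded. So polynomially many steps, with polynomially many bits of precision, bring $x(\gamma)$ within $\eps/2$ of $x^\ast$. We output the Euclidean projection onto $X$ of a rational $\eps/2$-approximation of $x(\gamma)$.

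On $X$, the payoffs have Lipschitz constants and positive lower bounds of polynomial bit length. The same method therefore yields an $\eps$-equilibrium within the same kind of time bound.

Finally, let $\omega=\omega_\alpha$, which implies $\alpha\ge3/4$, and assume $\eps\le1$. Let $\Gamma_0$ be a polynomially bounded positive integer with $|\log L_i|\le\Gamma_0$ on $X$. Replace the exponent $\alpha$ by $\alpha-\eta$, where $\eta:=\eps/(8\Gamma_0)$. The new game satisfies the first hypothesis with $\delta=2\eta/3$. Every payoff changes by a factor between $e^{-\eps/8}$ and $e^{\eps/8}$. Since $e^{\eps/4}(1+\eps/4)\le1+\eps$, an $\eps/4$-equilibrium of the new game is an $\eps$-equilibrium of the original one.
\end{proof}

\section{Hardness beyond the Threshold}\label{sec_hard}

Throughout this section, $\alpha$ is rational and $\omega>\omega_\alpha$. We unfold the two teams of Section~\ref{sec_mult} into a chain along which a disturbance grows. We then connect copies of the chain to simulate a circuit.

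\subsection{An Amplifier with Common Returns}

\begin{Lem}[Amplifier]\label{lem_amp}
There is a constant $K\ge1$ with the following property. For each choice of sign, there is a power game in $\M(\alpha,\omega)$, with rational data and two distinct projects $\inn$ and $\out$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the equilibrium is unique, and remains so under any increase of the baselines;
\item at the given baselines, the equilibrium loads all equal $1$ and depend smoothly on the baselines;
\item $|\partial L_\inn/\partial b_\inn|$, $|\partial L_\inn/\partial b_\out|$, and $|\partial L_\out/\partial b_\out|$ are at most $K$;
\item the gain $G:=\partial L_\out/\partial b_\inn$ is rational, has the chosen sign, and satisfies $|G|\ge50K$.
\end{enumerate}
\end{Lem}

\begin{proof}
Fix a rational $s\in(\omega_\alpha,\omega)$. For an integer $k\ge1$ and a rational $\tau\in(0,1/2)$, put
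\[
A:=\frac{s}{1-\alpha s}-1,\qquad B:=1-\frac{\tau}{1-\alpha\tau},\qquad C:=\frac1{1-\alpha s}+\frac1{k(1-\alpha\tau)},\qquad D:=C-A+B .
\]
Then $B,D>0$. As $k\to\infty$ and $\tau\to0$, the number $A-D-B$ tends to $(2s-1)/(1-\alpha s)-4$, which is positive by \eqref{eq_super}. Fix $k$ and then $\tau$ so that $A>D+B$ and $r:=s+k\tau<\omega$. Let $\chi:=(D+B)/A<1$.

The game has layers $0,\dots,N$ of $k$ projects each, where $N\ge1$. Each project in a layer $\ell<N$ is the home of one player with resource $r$. She can invest at home and in the $k$ projects of layer $\ell+1$. In the \emph{reference profile} she invests $s$ at home and $\tau$ in each of the others. Choose the baselines so that all reference loads equal $1$. They are at least $1-r$, so the game belongs to $\M(\alpha,\omega)$. Give each project in layer $\ell$ the common return
\[
a_i:=\Bigl(\frac{1-\alpha s}{1-\alpha\tau}\Bigr)^\ell ,
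\]
which decreases with $\ell$. Each player then has equal marginal utilities on all her projects, so the reference profile is an equilibrium.

\emph{Uniqueness and smoothness.} We adapt the computation in \cite[Lemma~3.1]{SGM}. For a direction $d$, let $\Delta_i:=\sum_jd_i^j$ and $\nu_i:=(\Delta_i^2+\sum_j(d_i^j)^2)^{1/2}$. Then $(1+\alpha)\Delta_id_i^j\le\nu_i^2$. At any profile and any fixed positive baselines, \eqref{eq_variation} gives
\begin{equation}\label{eq_rosen}
-\sum_jd_i^j\dot c_i^j=\alpha a_iL_i^{-\alpha-1}\Bigl[\nu_i^2-(1+\alpha)\Delta_i\sum_j\frac{x_i^j}{L_i}d_i^j\Bigr]\ge\alpha a_ib_iL_i^{-\alpha-2}\nu_i^2 .
\end{equation}
The game is thus diagonally strictly concave, and (a) follows from \cite[Theorem~2]{Rosen}. All reference investments are positive, and by \eqref{eq_rosen} the linearized equimarginal equations are nonsingular on the tangent space of $X$. The implicit function theorem gives (b). The derivatives solve a rational linear system, so they are rational.

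\emph{Bounded responses.} Let $d$ be the derivative of the equilibrium with respect to one baseline $b_h$. For each player, $\dot c_i^j$ does not depend on $i$, and $\sum_id_i^j=0$. Hence $\sum_{i,j}d_i^j\dot c_i^j=0$. Now $\dot L_h=\Delta_h+1$, and $\dot L_i=\Delta_i$ for $i\ne h$. A project has at most $k+1$ investors, so \eqref{eq_variation} and \eqref{eq_rosen} yield
\[
(1-r)\sum_ia_i\nu_i^2\le a_h\sum_j|d_h^j|\le\sqrt{k+1}\,a_h\nu_h .
\]
With $K_0:=\sqrt{k+1}/(1-r)$, this gives first $\nu_h\le K_0$ and then $a_i\nu_i^2\le a_hK_0^2$. Therefore $|\partial L_i/\partial b_h|\le K:=1+K_0$ whenever $a_i\ge a_h$. This proves (c) for any $\inn$ in layer $0$ and any $\out$ in layer $N$. The constant $K$ does not depend on $N$.

\emph{Large gain.} Raise all baselines of layer $0$ at unit rate. By uniqueness and symmetry, each player of layer $\ell$ withdraws from her home at a common rate $y_\ell$ and spreads this amount evenly over layer $\ell+1$. The loads in layer $\ell$ change at the rate $y_{\ell-1}-y_\ell$, where $y_{-1}:=1$ and $y_N:=0$. Equating the logarithmic derivatives of her marginal utilities by \eqref{eq_variation}, we get
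\[
A(y_{\ell-1}-y_\ell)+Cy_\ell+B(y_\ell-y_{\ell+1})=0,\qquad 0\le\ell<N .
\]
For $w_\ell:=(-1)^{\ell+1}y_\ell$, this reads
\[
Aw_{\ell-1}=Dw_\ell+Bw_{\ell+1},\qquad w_{-1}=1,\quad w_N=0 .
\]
By induction on $h=0,\dots,N$, we have $w_{N-1-h}=\pi_hw_{N-1}$ with $0<\pi_h\le\chi^{h/2}$. Taking $h=N$ gives $w_{N-1}\ge\chi^{-N/2}$.

The load of a project $\out$ in layer $N$ changes at the rate $y_{N-1}=(-1)^Nw_{N-1}$. This rate is a sum of $k$ partial derivatives, so some project $\inn$ in layer $0$ satisfies
\[
(-1)^N\frac{\partial L_\out}{\partial b_\inn}\ge\frac{\chi^{-N/2}}k .
\]
A large $N$ of the appropriate parity gives (d).
\end{proof}

\subsection{The Reduction}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.
\begin{itemize}
\item A NOT gate has one input and a NOR gate has two. Each has one output. The output is $1$ if all inputs are $0$, and it is $0$ if some input is $1$.
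\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Deligkas, Fearnley, Hollender, and Melissourgos~\cite[Corollary~2.3]{DFHM} proved that finding a solution is PPAD-complete when every node is an output of exactly one gate and an input of exactly one gate.

\begin{Prop}[PPAD-completeness]\label{prop_hard}
There is a constant $\eps>0$, depending only on $\alpha$ and $\omega$, for which finding an $\eps$-equilibrium of a power game in $\M(\alpha,\omega)$ is PPAD-complete.
\end{Prop}

\begin{proof}
Membership is shown in Appendix~\ref{app_member}. For hardness, fix one amplifier with positive gain and one with negative gain. Each PURIFY gate receives a copy of the first, and each other gate a copy of the second. Write $\inn(g)$, $\out(g)$, and $G_g$ for the two distinguished projects and the gain at gate $g$. We will choose a small rational $\eta>0$ and then $\eps$, both independently of the circuit.

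Give each node $u$ a level $\vartheta_u$. The output of a NOT or NOR gate has level $1/2$, and the two outputs of a PURIFY gate have levels $3/10$ and $7/10$. If $u$ is an output of $g$ and an input of $g'$, add a player, the \emph{courier} of $u$. She has resource $\eta$ and two available projects:
\[
\inn(g')\ \text{ with return }1,\qquad\qquad\out(g)\ \text{ with return }1+\alpha\eta G_g\vartheta_u .
\]
For small $\eta$, the returns are positive and the game belongs to $\M(\alpha,\omega)$. It can be constructed in polynomial time.

Consider an $\eps$-equilibrium. Let $\xi_u\in[0,1]$ be the fraction of her resource that the courier of $u$ invests in $\inn(g')$. Let $S_g$ be the sum of $\xi_u$ over the inputs of $g$. For the players of the amplifier at $g$, the couriers raise the baseline of $\inn(g)$ by $\eta S_g\le2\eta$ and that of $\out(g)$ by at most $2\eta$. These players form an $\eps$-equilibrium of the amplifier with the raised baselines.

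For fixed $\eta$ and sufficiently small $\eps$, the loads in every such $\eps$-equilibrium are within $\eta^2$ of the exact equilibrium loads. Indeed, the profiles and baseline increments range over a compact set, limits of $\eps$-equilibria as $\eps\to0$ are equilibria, and the equilibrium is unique by Lemma~\ref{lem_amp}(a). Only two amplifiers occur, so the required $\eps$ does not depend on the circuit. Parts (b)--(d) of the lemma now give, uniformly as $\eta\to0$,
\[
|\log L_{\inn(g)}|\le4K\eta+o(\eta),\qquad|\log L_{\out(g)}-\eta G_gS_g|\le2K\eta+o(\eta).
\]
Let $c_\inn$ and $c_\out$ be the two marginal utilities of the courier of $u$. Each has the form $aL^{-\alpha}(1-\alpha\sigma)$ with $0\le\sigma\le\eta+o(\eta)$. Hence
\[
\Bigl|\frac1{\alpha\eta}\log\frac{c_\inn}{c_\out}-G_g(S_g-\vartheta_u)\Bigr|\le6K+1+o(1).
\]
Fix $\eta$ so that the right side is at most $8K$.

If $|S_g-\vartheta_u|\ge1/5$, then $|G_g(S_g-\vartheta_u)|\ge10K$. One of the courier's marginal utilities then exceeds the other by a factor of at least $e^{\alpha\eta}$. Her payoff and marginal utilities lie between positive constants, and her second derivatives are bounded, independently of the circuit. If she kept more than $\eta/10$ in the worse project, moving a small constant amount would raise her payoff by a constant factor greater than $1$. After decreasing $\eps$, we conclude that whenever $|S_g-\vartheta_u|\ge1/5$,
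\begin{equation}\label{eq_switch}
\xi_u\ge\tfrac9{10}\ \text{ if }G_g(S_g-\vartheta_u)>0,\qquad\qquad\xi_u\le\tfrac1{10}\ \text{ if }G_g(S_g-\vartheta_u)<0 .
\end{equation}

Assign to $u$ the value $0$ if $\xi_u\le1/10$, the value $1$ if $\xi_u\ge9/10$, and $\bot$ otherwise. At a NOT or NOR gate, $S_g\le1/5$ if all inputs are $0$, and $S_g\ge9/10$ if some input is $1$. Since $G_g<0$, \eqref{eq_switch} gives the required output. At a PURIFY gate, $S_g$ is at distance at least $1/5$ from one of the two levels, so one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, then $S_g$ is at distance at least $1/5$ from both levels. Since $G_g>0$, both outputs then equal the input. The assignment solves the circuit.
\end{proof}

\section{Examples}\label{sec_examples}

All three examples concern the original payoff \eqref{eq_intro}.

\paragraph{Two equilibria with two players.}
For $\alpha=1$, the construction of Proposition~\ref{prop_mult} works whenever the ratio of resource to baseline exceeds $5+1/k$. An instance with $k=1$ is
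\[
b=(1,1),\qquad r=(7,7),\qquad a_1^1=a_2^2=1,\qquad a_2^1=a_1^2=\frac{1089}{7688}.
\]
At $x^1=(27/4,1/4)$ and $x^2=(0,7)$, the loads are $31/4$ and $33/4$. Both marginal utilities of player~$1$ equal $16/961$. For player~$2$, we have $c_2^2=20/1089\approx0.01837$ and $c_1^2\approx0.01828$. This profile and its mirror image are equilibria.

\paragraph{Why Rosen's condition does not help.}
At an empty project available to two players, the Jacobian of the marginal utilities is
\[
-\frac1{b_i^2}\begin{pmatrix}2a_i^1&a_i^1\\a_i^2&2a_i^2\end{pmatrix}.
\]
Its symmetric part is indefinite once the ratio of the two returns exceeds $14$, regardless of $b_i$. If two projects have such ratios in opposite directions, no rescaling of the players' payoffs repairs both.

\paragraph{Why the exponent is $5/3$.}
Repeat the proof of Lemma~\ref{lem_basic} with an arbitrary exponent $q$. A player with share $5/6$ and $v=-w$ contributes $h=(1+w^q)(4-w)/6$. This equals $1$ at $w=1$, where its derivative is $(3q-2)/6$. The bound $h\le1$ therefore requires $q=2/3$. The Euclidean choice $q=1$ gives $\max h=\sigma^2/(4-4\sigma)$, and stops at the ratio $r^j/b_i=2+2\sqrt2\approx4.83$.

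\section{Extensions and Open Problems}\label{sec_ext}

\paragraph{Player-specific baselines.}
The more general model proposed in \cite{SGM} also lets the baselines depend on the player. Its threshold is lower, and a sign-counting argument in the spirit of \cite{ORS} suffices to find it. For $\alpha=1$, the condition below reads $r^j\le3b_i^j$.

\begin{Prop}[The threshold with player-specific baselines]\label{prop_baselines}
Let $\alpha,\omega\in(0,1]$. Consider the games with payoffs $\sum_ia_i^jx_i^j(b_i^j+Y_i)^{-\alpha}$, where $Y_i:=\sum_\ell x_i^\ell$, $b_i^j>0$, and $r^j/(r^j+b_i^j)\le\omega$. Every such game has a unique equilibrium if and only if $(2\alpha+2)\omega\le3$.
\end{Prop}

\begin{proof}
Existence and \eqref{eq_kkt} follow from concavity as before. At an equilibrium, $x_i^j=\psi_i^j(Y_i,c^j)_+$, where
\[
\psi_i^j(Y,c):=\frac{b_i^j+Y}\alpha\Bigl(1-\frac{c\,(b_i^j+Y)^\alpha}{a_i^j}\Bigr).
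\]
This function is decreasing in $c$ and strictly concave in $Y$. Once nonpositive, it stays so as $Y$ grows. Its $Y$-derivative is $(1+\alpha)\psi_i^j/(b_i^j+Y)-1$.

Assume $(2\alpha+2)\omega\le3$. Let $x$ and $\tilde x$ be equilibria, and put $J:=\{j:\tilde c^j\ge c^j\}$. If $\tilde Y_i>Y_i$, then every $j\in J$ satisfies
\[
\tilde x_i^j-x_i^j\le\Bigl(\frac{(1+\alpha)x_i^j}{b_i^j+Y_i}-1\Bigr)_+(\tilde Y_i-Y_i),
\]
with strict inequality if the coefficient is positive. A positive coefficient requires $x_i^j>Y_i/2$, so it occurs for at most one player, and it is at most $(1+\alpha)\omega-1\le1/2$. Hence
\begin{equation}\label{eq_half}
\sum_{j\in J}(\tilde x_i^j-x_i^j)<\tfrac12(\tilde Y_i-Y_i).
\end{equation}
If $\tilde Y_i<Y_i$, exchange the two equilibria and apply the same argument to the complement of $J$. This gives $\sum_{j\notin J}(x_i^j-\tilde x_i^j)<\frac12(Y_i-\tilde Y_i)$, which is again \eqref{eq_half}. If $\tilde Y_i=Y_i$, then \eqref{eq_half} holds as a weak inequality. Both sides of \eqref{eq_half} sum to zero over the projects, so $\tilde Y=Y$. All investments of a given player then move in the same direction. Their sum is fixed, so $\tilde x=x$.

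If $(2\alpha+2)\omega>3$, choose $s<\omega$ with $(2\alpha+2)s>3$. Repeat the construction of Proposition~\ref{prop_mult} with $k=1$, giving each player the baseline $1-s$ at home and a large baseline $B$ away. Then
\[
\frac1\alpha(\partial_1g-\partial_2g)(0,0)=\frac{2s-1}{1-\alpha s}-2-\frac3{B+s}.
\]
This is positive for large $B$, and two equilibria result as before.
\end{proof}

\paragraph{Few investors per project.}
Our examples approach the constant $5$ by increasing the number of investors in each project. If at most $k+1$ players have access to each project, the results above place the threshold for \eqref{eq_intro} between $5$ and $5+1/k$. We do not know its exact value.

\paragraph{High precision at the threshold.}
At $\omega=\omega_\alpha$ the equilibrium is unique, but our running time is polynomial in $1/\eps$. Whether it can be made polynomial in $\log(1/\eps)$ remains open.

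\paragraph{Supports.}
We have treated uniqueness and computation. The question in \cite{SGM} of which player-specific returns preserve nested cutoffs is separate, and our argument does not address it.

\appendix

\section{Auxiliary Proofs}

\subsection{Proof of Corollary~\ref{cor_cournot}}\label{app_cournot}

We use Section~\ref{sec_unique} with $\alpha=3/4$, $q=1$, $b_i=0$, and $\bar r^j=r^j$. Markets available to no firm are discarded. The elasticity bound gives $Lp_i(L)\to0$ as $L\to0$. The payoffs are therefore continuous, and they are concave in each firm's own strategy, so an equilibrium exists.

\emph{Investments at given rates.} Let $P_i:=p_i(0+)$. If $P_i=\infty$, the left side of \eqref{eq_share} has limit at least $4/3$ as $L\to0$, so a positive root exists for every $\gamma$. If $P_i<\infty$, then $\alpha_i(0+)=0$, since otherwise $p_i$ would be unbounded. A positive root then exists unless $e^{\gamma^j}\ge a_i^jP_i$ for all $j$. On this closed convex set of vectors $\gamma$, define $L_i(\gamma)=0$ and $x_i^j(\gamma)=0$. A positive root satisfies $p_i(L_i)>\min_je^{\gamma^j}/a_i^j$, so $L_i(\gamma)\to0$ as $\gamma$ approaches the set. Outside the set, the proof of Lemma~\ref{lem_demand} applies. Thus, along a segment, $x_i(\cdot)$ is continuous, vanishes on a possibly empty closed interval, and is locally Lipschitz elsewhere.

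\emph{Monotonicity.} Where $L_i>0$, \eqref{eq_quadratic} and $\rho^j\ge1/4$ give $Q_i\ge(1-\sum_j(\sigma^j)^2)z^2$. The coefficient vanishes only if one free firm supplies the whole market. In that case \eqref{eq_linear} gives $f=z$ and $\rho(v-z)=(1-\theta)z$, so $Q_i=vz\ge z^2$. Hence $Q_i\ge0$, and $Q_i=0$ forces $z=0$ and then $\dot x_i=0$, as in Proposition~\ref{prop_unique}. It follows that
\[
\Psi(t):=\sum_{i,j}v^jx_i^j(\gamma+tv)
\]
is nonincreasing, and is constant only if $x(\gamma+tv)$ is constant.

\emph{Comparison of equilibria.} In an equilibrium, every market with $P_i=\infty$ is served. Otherwise a firm could sell a small amount $y$ there, gaining $a_i^jyp_i(y)$ and losing only $O(y)$. In an unserved market, the marginal revenue is $c_i^j=a_i^jP_i$. Put $c^j:=\max_ic_i^j>0$. Then \eqref{eq_kkt} holds, so the equilibrium equals $x(\gamma)$ with $\gamma^j=\log c^j$.

Let $y^j$ be the total output of firm $j$. Optimality gives $c^j\le(K^j)'(y^j)$ if $y^j<r^j$, and $c^j\ge(K^j)'(y^j)$ if $y^j>0$. By convexity of $K^j$, a firm with a larger output in a second equilibrium $x(\gamma+v)$ has $v^j\ge0$, and a firm with a smaller output has $v^j\le0$. Thus $\Psi(1)\ge\Psi(0)$, and the two equilibria coincide.

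\emph{Sharpness.} For $3/4<\alpha<1$, take the game of Proposition~\ref{prop_mult} with zero costs. Replace each baseline by a firm with capacity $b_i$ and access to market $i$ only. Marginal revenues are positive, so it is optimal for every firm to use its whole capacity. Both equilibria persist. \qed

\subsection{Computing a proximal step}\label{app_ellipsoid}

On $[b_i,b_i+\bar R]$, the left side of \eqref{eq_share} decreases at a rate of at least $b_i/(b_i+\bar R)^2$. Bisection with approximate function values therefore evaluates $L_i(u)$, and hence $x(u)$ and $U(u)$, in time polynomial in the input length and the number of required bits.

In this subsection, norms are Euclidean. Let $\mu\le\Lambda$ be the monotonicity modulus and a Lipschitz constant of $U$. For $\zeta\in(0,1)$, put $d_0:=\mu\zeta/(4\Lambda)$. Run the central-cut ellipsoid method \cite[Section~3.2]{GLS}, starting from a ball that contains the cube $\gamma+[-2,2]^m$. If the current center $u$ lies outside this cube, cut with a violated coordinate inequality. Otherwise compute $\tilde U$ with $\|\tilde U-U(u)\|\le\mu d_0/2$, and write $d:=\|u-\gamma_+\|$.

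If $\|\tilde U\|\le\mu\zeta/2$, stop. In this case $\mu d\le\|U(u)\|\le\mu\zeta$, so $u$ has the required accuracy. If not, then $\|U(u)\|\ge\mu\zeta/4$, so $d\ge d_0$. Consequently,
\[
\tilde U\cdot(u-\gamma_+)\ge\mu d^2/2,\qquad\|\tilde U\|\le2\Lambda d .
\]
We cut with the half-space $\{w:\tilde U\cdot(w-u)\le0\}$. Every cut retains the ball of radius $\mu d_0/(4\Lambda)$ around $\gamma_+$. The volume of the ellipsoid shrinks by a factor $e^{-\Omega(1/m)}$ at each step, so the method stops after polynomially many steps. The $\|\cdot\|_*$ norm is at most $\max\{1,R\}$ times the Euclidean norm, which gives the accuracy used in Proposition~\ref{prop_alg}.

\subsection{Membership in PPAD}\label{app_member}

By Etessami and Yannakakis~\cite[Proposition~2.2]{EY}, finding a point moved by at most $\zeta$ is in PPAD for polynomially computable, polynomially continuous self-maps of a rational polytope, with $\zeta$ given in binary. Let $\Phi(x):=(c_i^j(x))$. In the formula for $c_i^j$, replace $L^{-\alpha}$ by the piecewise linear interpolant of rational approximations on an exponentially fine grid. This gives an exactly computable map $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|\le\zeta$ and a Lipschitz constant of polynomial bit length. Apply the cited result to $x\mapsto\Pi_X(x+\tilde\Phi(x))$, where $\Pi_X$ is the Euclidean projection.

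If $x$ is moved by at most $\zeta$, concavity and the variational characterization of $\Pi_X$ give, for every deviation $y=(y^j,x^{-j})$,
\[
F^j(y)-F^j(x)\le\Phi(x)\cdot(y-x)\le\zeta\bigl(\|\tilde\Phi(x)\|+2\operatorname{diam}X\bigr).
\]
The last factor has an upper bound, and $F^j$ a positive lower bound, of polynomial bit length. A choice of $\zeta$ with polynomially many bits therefore makes $x$ an $\eps$-equilibrium.

\end{document}
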